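\documentclass[10pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{example}{\bf Example}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\db}{\partial_{b}}
\newcommand{\nn}{\mathbf{n}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\bf Viscosity-independent decay rates for Burgers' equation with cubic Neumann boundary feedback and for its finite element theta schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we study how fast cubic Neumann boundary feedback stabilizes the viscous Burgers' equation as the viscosity $\nu$ tends to zero. The energy method gives rates of order $\nu$, and it has required nonconstant steady states to have gradients of order $\nu$. Let $U$ be a fixed $C^2$ steady state of any size on a convex polytope, let $b$ be the convection direction, and set
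$\alpha_*=\frac12\min\{b\cdot\nabla U(x):U(x)=0\}$, with $\alpha_*=\infty$ if $U$ has no zero.
For each $0<\alpha<\alpha_*$ and all sufficiently small $\nu$, we prove that every bounded perturbation satisfies $\norm{w(t)}_{L^2}\le Ce^{-\alpha t}\norm{w(0)}_{L^2}$, with $C$ independent of $\nu$ and of the data. No boundary control of any kind achieves this with $\alpha>\alpha_*$, provided that each zero of $U$ on the boundary is a limit of interior zeros. The standard Galerkin $\theta$-scheme on quasi-uniform meshes, with $\theta\in(\frac12,1]$, satisfies the corresponding discrete estimate when $h+(1-\theta)k\le c\nu$. The order of the restriction on $h$ is sharp: in a one-dimensional example, linear elements have a large spurious steady state for every fixed ratio $h/\nu\ge12$ and all small $h$. For nonzero constant steady states, we obtain a rate at least proportional to $\nu/(\nu+h)$ for all $\nu,h,k\le1$.
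\end{abstract}

\section{Introduction.}
Our subject is the forced viscous Burgers' equation with Neumann boundary control,
\begin{align}
y_t-\nu\Delta y+y\,\db y&=f, && (x,t)\in\Omega\times(0,\infty),\label{y1}\\
\frac{\partial y}{\partial\nn}&=u, && (x,t)\in\partial\Omega\times(0,\infty),\\
y(x,0)&=y_0(x), && x\in\Omega.
\end{align}
Here $\Omega\subset\R^d$, $d\ge1$, is a bounded open convex polytope with outer normal $\nn$, $0<\nu\le1$, and $\db=b\cdot\nabla$ for a constant vector $b\ne0$. We fix a target $U\in C^2(\overline\Omega)$ and take $f=U\db U-\nu\Delta U$, so that $U$ is a steady state. The control is the cubic feedback law
\begin{equation}\label{law}
u=\frac{\partial U}{\partial\nn}-\frac1\nu\,g(x,y-U),\qquad g(x,w)=g_1(x)w+g_3(x)w^3 .
\end{equation}

Laws of this form were introduced for constant targets in one dimension by Krstic \cite{Kr} and by Balogh and Krstic \cite{BK}. Kundu and Pani analyzed their semidiscrete finite element approximation in one and two dimensions \cite{KP1,KP2}. Singh and Kundu studied fully discrete $\theta$-schemes based on finite differences \cite{SK0} and on finite elements \cite{SK}. The latter paper is our starting point. In all these works, decay comes from the viscous term through a Poincar\'e-type inequality. The resulting rates are therefore $O(\nu)$; for instance, \cite[Lemma 2.1]{SK} requires $\alpha\le\theta^2\nu/2$. Nonconstant targets are treated in \cite{KP3} under a smallness condition that gives $\norm{\nabla U}_{L^2}=O(\nu)$, again with a rate $O(\nu)$. Riccati-based designs handle nonconstant targets locally, at fixed viscosity \cite{Ak,TBR}. These results thus leave open whether the feedback remains effective when convection dominates, and whether a computation will show it.

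The answer must depend on the target. For shock-like profiles under linear radiation feedback, Smyshlyaev, Meurer and Krstic \cite{SMK} showed that the linearized decay rate tends to zero exponentially as the profile steepens. At fixed viscosity, global convergence in related problems follows from the maximum principle and $L^1$-contraction \cite{HS,Sh}. Results that are uniform in $\nu$ are known for open-loop controllability to nonzero constants \cite{GG,Le}. Feedback stabilization of inviscid entropy solutions is studied in \cite{Pe} and, for characteristic speeds bounded away from zero, in \cite{BCH}. In \eqref{y1} the speed $y$ changes sign under large perturbations, and the target itself may change sign.

The discrete problem has a further difficulty. The standard Galerkin scheme has neither a maximum principle nor an $L^1$-contraction property in general. Only the quadratic entropy can be used directly as a test function, and inequalities for other entropies are usually obtained by modifying the scheme \cite{KQ}. Likewise, decay that is uniform in the mesh is often obtained by adding numerical viscosity \cite{APT}. We leave the scheme of \cite{SK} unchanged.

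Our results are expressed through the number
\begin{equation}\label{astar}
\alpha_*=\tfrac12\min\{\db U(x):\ x\in\overline\Omega,\ U(x)=0\},\qquad \min\emptyset=+\infty .
\end{equation}
The contributions are the following.
\begin{itemize}
\item For every $0<\alpha<\alpha_*$ and all sufficiently small $\nu$, the law \eqref{law} stabilizes $U$ globally in $L^2$ at the rate $\alpha$, with a constant independent of $\nu$ and of the bounded initial data (Theorem \ref{T:cont}). There is no smallness condition on $U$. The gains need only satisfy \eqref{G} below, as those of \cite{KP1,KP2,KP3,SK} do.
\item If every boundary zero of $U$ is a limit of interior zeros, then no boundary control gives such an estimate with $\alpha>\alpha_*$, even for small data (Theorem \ref{T:opt} and Corollary \ref{C:iff}). In this sense the static, pointwise law \eqref{law} is optimal among all boundary controls.
\item On quasi-uniform meshes and for $\theta\in(\frac12,1]$, the Galerkin $\theta$-scheme inherits the estimate when $h+(1-\theta)k\le c\nu$ (Theorem \ref{T:disc}). For nonzero constant targets and all $\nu,h,k\le1$, it has a rate at least $c\nu/(\nu+h)$ (Theorem \ref{T:const}).
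\item For nonconstant targets, a restriction $h=O(\nu)$ is in general necessary (Theorem \ref{T:spur}).
\end{itemize}

Two constructions carry the proofs. The first is a convex entropy, depending on $x$ but not on $\nu$, which convection alone dissipates at the rate $2\alpha$ at every amplitude. It draws on the exponential weights used for hyperbolic systems \cite{CAB} and on entropies adapted to steady states \cite{AP}. The second is a discrete Lyapunov functional in which the nonquadratic part of this entropy is evaluated on a filtered solution. The filter appears only in the analysis. The idea of estimating commutators with a smoothing operator is familiar from \cite{CET}.

We use the following notation and inequalities.
\begin{itemize}
\item $(\cdot,\cdot)$ and $\norm{\cdot}$ are the inner product and norm of $L^2(\Omega)$. The norms of $H^1(\Omega)$ and $L^\infty(\Omega)$ are $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$, and $|\cdot|_j$ is the $H^j$-seminorm.
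\item $\ell(x)=b\cdot x/|b|^2$, so that $\db\ell=1$. Also $M=\norm{\db U}_\infty$, $s_\pm=\max\{\pm s,0\}$, and
\[B(v)=\int_{\partial\Omega}(v^2+v^4)\,d\Gamma .\]
\item \textbf{Trace and Friedrichs Inequalities:} for $v\in H^1(\Omega)$,
\[\norm{v}_{L^2(\partial\Omega)}^2\le C\norm{v}\norm{v}_1,\qquad \norm{v}_1^2\le C\big(\norm{\nabla v}^2+\norm{v}_{L^2(\partial\Omega)}^2\big).\]
\item Unless stated otherwise, positive constants $C,c$ are independent of $\nu$, of the mesh size $h$, of the time step $k$, of the filter width $\delta$, and of the solution.
\end{itemize}

Section 2 treats the continuous problem and the optimality of $\alpha_*$. Section 3 is devoted to the fully discrete scheme, and Section 4 to the spurious steady states.

The perturbation $w=y-U$ solves
\begin{align}
w_t-\nu\Delta w+\db\big(Uw+\tfrac12w^2\big)&=0 &&\text{in }\Omega\times(0,\infty),\label{w1}\\
\nu\frac{\partial w}{\partial\nn}&=-g(x,w) &&\text{on }\partial\Omega\times(0,\infty),\label{w2}
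\end{align}
with $w(0)=w_0=y_0-U$. Throughout, $g_1$ and $g_3$ are bounded in $L^\infty(\partial\Omega)$ independently of $\nu$, and there is a fixed $\gamma>0$ such that, almost everywhere on $\partial\Omega$,
\begin{equation}\label{G}
g_1+g_3s^2\ \ge\ |b\cdot\nn|\big(|U|+\tfrac12|s|\big)+\gamma(1+s^2)\qquad\text{for all }s\in\R .
\end{equation}
For $c_i>0$ we have $c_i+\frac{2}{9c_i}s^2\ge\frac{2\sqrt2}{3}|s|$, and $\frac{2\sqrt2}3>\frac1{\sqrt2}$. Hence \eqref{G} holds for $d=1$, $b=1$ with the gains $g_1=c_i+|U|$, $g_3=\frac2{9c_i}$ at the two endpoints. It also holds for $d=2$, $b=(1,1)$ whenever $g_1\ge c_0+2|U|$ and $g_3=\frac2{9c_0}$. This covers the laws in \cite{KP1,KP2,KP3,SK}.

For $v\in H^1\cap L^\infty$ and $\phi\in H^1$, put
\[
\N(v;\phi)=\big(\db(Uv+\tfrac12v^2),\phi\big)+\int_{\partial\Omega}g(x,v)\phi\,d\Gamma,\qquad
\A(v;\phi)=\nu(\nabla v,\nabla\phi)+\N(v;\phi).
\]
A \emph{solution} of \eqref{w1}--\eqref{w2} is a function $w$ which, on each finite time interval, is bounded, belongs to $L^2(H^1)$, has $w_t\in L^2((H^1)')$, and satisfies
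\begin{equation}\label{weak}
\langle w_t,\phi\rangle+\A(w;\phi)=0\qquad\forall\,\phi\in H^1(\Omega).
\end{equation}
A solution exists for every $w_0\in L^\infty$ by the standard argument: truncate the nonlinearities and compare with $\pm\norm{w_0}_\infty e^{Mt}$.

Given $\psi\in C^1(\overline\Omega\times\R)$, define
\begin{equation}\label{defs}
\D\psi=(U+w)\,\db\psi-w\,(\db U)\,\psi_w,\quad
\Psi(x,w)=\int_0^w\psi(x,s)\,ds,\quad
R_\psi(x,w)=-\int_0^w\D\psi(x,s)\,ds .
\end{equation}
Here $\db\psi$ is taken at fixed $w$, so $\D$ is the derivative along the characteristics of \eqref{w1} with $\nu=0$. We abbreviate the function $x\mapsto\psi(x,v(x))$ by $\psi(v)$, and similarly for $\Psi$ and $R_\psi$. The next lemma shows that the feedback dissipates every convex entropy at the boundary.

\begin{lemma}\label{L:ent}
Let $\psi\in C^1(\overline\Omega\times\R)$ satisfy $\psi(x,0)=0$ and $\psi_w\ge0$. Then, for $v\in H^1\cap L^\infty$,
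\begin{align}
\N(v;\psi(v))&\ge\int_\Omega R_\psi(v)\,dx,\label{ent}\\
\A(v;v)&\ge\nu\norm{\nabla v}^2+\gamma B(v)+\tfrac12(\db U,v^2).\label{energy}
\end{align}
\end{lemma}
\begin{proof}
Let $q(x,w)=\int_0^w(U+s)\psi(x,s)\,ds$. Since $\int_0^ws\psi_w\,ds=w\psi-\Psi$, the chain rule gives
\[\db\big(Uv+\tfrac12v^2\big)\,\psi(v)=\db[q(v)]+R_\psi(v).\]
As $\psi$ is monotone in $w$, we have $|q|\le(|U|+\frac12|w|)\,w\psi$. Thus \eqref{G} yields
\[(b\cdot\nn)\,q+g\psi\ge\gamma(1+w^2)\,w\psi\ge0\quad\text{on }\partial\Omega,\]
and \eqref{ent} follows from the divergence theorem. For $\psi=w$ we have $R_\psi=\frac12(\db U)w^2$, and keeping the boundary term gives \eqref{energy}.
\end{proof}

\section{Stabilization Uniform in the Viscosity.}
This section contains the construction of the entropy, the resulting decay estimate, and the matching bound for arbitrary boundary controls.

\subsection{Construction of the Entropy.}
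We call $\psi\in C^1(\overline\Omega\times\R)$ \emph{admissible} if, for some $L\ge1$,
\begin{equation}\label{adm}
\psi(x,0)=0,\qquad 0\le\psi_w\le L,\qquad \psi_w=0\ \text{ for }|w|\ge L,\qquad |\nabla_x\psi|\le L\min\{1,|w|\}.
\end{equation}
Positive linear combinations of admissible functions are admissible. Moreover, $|\psi|\le L^2$ and $0\le\Psi\le\frac12Lw^2$.

\begin{lemma}\label{L:psi}
Let $0<\alpha<\alpha_*$ and $\Lambda>0$. There is an admissible $\psi$, independent of $\nu$, such that
\[R_\psi(x,w)\ge2\alpha\Psi(x,w)+\Lambda w^2\qquad\text{on }\overline\Omega\times\R .\]
\end{lemma}
\begin{proof}
Write $\beta=2\alpha$ and $y=U(x)+w$. Then $\D y=U\db U$, and $\D m=y\,\db m$ for any function $m(x)$. In particular,
\begin{equation}\label{ham}
\D(y^2-U^2)=0 .
\end{equation}
By \eqref{astar} and compactness, there is $\varepsilon>0$ such that
\begin{equation}\label{eps}
\db U>\beta\quad\text{wherever }|U|\le2\varepsilon .
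\end{equation}
We construct admissible functions $\psi_1,\psi_2,\psi_3$ and study
\[\Pi_j=\frac{R_{\psi_j}-\beta\Psi_j}{w^2}=-\frac1{w^2}\int_0^w(\D\psi_j+\beta\psi_j)(x,s)\,ds .\]
By \eqref{adm}, $|\D\psi_j+\beta\psi_j|\le C|w|$, so $\Pi_j$ is bounded. The function $\psi_1$ will vanish near $w=0$, and $\psi_2,\psi_3$ will be products of a $C^1$ function of $x$ and a smooth function of $w$. Hence each $\Pi_j$ extends continuously to $w=0$.

\smallskip
\textbf{Step 1: large amplitudes.} Let $a=\varepsilon/8$ and $\lambda=2\beta/a$. Choose a smooth nondecreasing $\zeta$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and equals $1$ on $[1,\infty)$. Choose a nondecreasing $p\in C^1(\R)$ such that $p(s)=s_+^2$ for $s\le\varepsilon$, $p(s)\le s^2$ for $s\ge\varepsilon$, and $p$ is constant on $[2\varepsilon,\infty)$. Set $\psi_1=\psi^++\psi^-$, where
\[
\psi^\pm=\begin{cases}\pm e^{\mp\lambda\ell}\,\zeta\big(y^2-U^2-a^2+p(\mp U)\big),&\pm y>0,\\ 0,&\pm y\le0.\end{cases}
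\]
If $\psi^-\ne0$, then $y<-(a^2+U_-^2)^{1/2}$. This implies $y<-a$ and
\[w<U_--(a^2+U_-^2)^{1/2}\le-c .\]
In the same way, $\psi^+\neq0$ implies $y>a$ and $w\ge c$. Both functions are therefore $C^1$ and vanish near $w=0$. They are nondecreasing in $w$ and independent of $w$ for large $|w|$. Thus $\psi_1$ is admissible.

By \eqref{ham}, on the set $\{\pm y>0\}$,
\[\D\psi^\pm=\mp\lambda y\,\psi^\pm-e^{\mp\lambda\ell}\,\zeta'\,p'(\mp U)\,y\,\db U .\]
By \eqref{eps}, $p'(\mp U)\,\db U\ge0$. Hence $\D\psi^+\le-\lambda|y||\psi^+|$ and $\D\psi^-\ge\lambda|y||\psi^-|$. Since $\beta\le\frac12\lambda|y|$ wherever $\psi_1\ne0$, we obtain
\[w^2\,\Pi_1(x,w)\ge\frac\lambda2\int_0^w|U+s|\,\psi_1(x,s)\,ds\ge0 .\]
Consequently $\Pi_1\ge0$ everywhere, $\Pi_1\ge c$ for large $|w|$, and $\Pi_1>0$ outside the compact set
\[X=\{(x,w)\in\overline\Omega\times\R:\ \psi_1(x,w)=0\}.\]
The definition of $\psi_1$ also shows that
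\begin{equation}\label{X}
(x,w)\in X\ \text{ and }\ Uy<0\quad\Longrightarrow\quad y^2\le a^2+U^2-p(|U|).
\end{equation}

\textbf{Step 2: the neighbourhood of the zeros of $U$.} Fix a smooth, odd, nondecreasing $\tau$ with $\tau(s)=s$ on $[0,\frac12]$ and $\tau=1$ on $[1,\infty)$. Let $\chi\in C^1(\R)$ be even, equal to $1$ on $[0,\varepsilon/2]$, strictly decreasing on $[\varepsilon/2,\varepsilon]$, and zero on $[\varepsilon,\infty)$. Take $r_2>0$ with $|w|\le r_2/2$ on $X$, and set
\[\psi_2=\chi(U)\,r_2\,\tau(w/r_2).\]
For $|w|\le r_2/2$ we have $\psi_2=\chi(U)w$. Direct integration gives
\[\Pi_2=\tfrac12\chi(U)(\db U-\beta)-\tfrac16\chi'(U)\,(U+2y)\,\db U\qquad\text{on }X .\]
Suppose $(x,w)\in X$ and $\chi'(U)\ne0$. Then $\varepsilon/2\le|U|\le\varepsilon$, and by \eqref{X} either $Uy\ge0$ or $|y|\le\varepsilon/8$. In both cases $U+2y$ has the sign of $U$, as does $-\chi'(U)$. Together with \eqref{eps}, this shows that $\Pi_2\ge0$ on $X$ and that $\Pi_2>0$ on $X\setminus X'$, where
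\[X'=X\cap\{|U|\ge\varepsilon\}.\]

\textbf{Step 3: the remaining states.} If $X'$ is empty, take $\psi_3=0$. Otherwise, \eqref{X} shows that at each point of $X'$ either $Uy\ge0$ or $y^2\le U^2+a^2-\varepsilon^2<U^2$. Thus the shock speed $U+\frac12w=\frac12(U+y)$ has the sign of $U$, and
\[r_3:=\min_{X'}\ \sgn(U)\big(U+\tfrac12w\big)>0 .\]
For $\mu>0$ set
\[\psi_3=m(x)\,\tau(w/r_3),\qquad m=\exp\big(-\mu\,\ell\,\tau(2U/\varepsilon)\big).\]
On $X'$ we have $\db m=-\mu\sgn(U)\,m$. Hence, with $C$ independent of $\mu$,
\[w^2\,\Pi_3\ge m\Big(\mu\sgn(U)\int_0^w(U+s)\,\tau(s/r_3)\,ds-Cw^2\Big).\]
For $w\neq0$, the integral equals $(U+\bar s)\int_0^w\tau(s/r_3)\,ds$, where $\bar s$ is the mean of $s$ between $0$ and $w$ with weight $|\tau(s/r_3)|$.

We claim that $|\bar s-w/2|\le r_3/2$. This is clear if $|w|\le r_3$. If $w>r_3$, the weight is nondecreasing on $[0,w]$ and constant on $[r_3,w]$, so $w/2\le\bar s\le(w+r_3)/2$. The case $w<-r_3$ is symmetric.

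It follows that $\sgn(U)(U+\bar s)\ge r_3/2$. Also $\int_0^w\tau(s/r_3)\,ds\ge cw^2$ for $|w|\le r_2$. Therefore $\Pi_3\ge m\,(c\mu-C)$ on $X'$, where the points with $w=0$ are included by continuity. We fix $\mu$ so that $\Pi_3>0$ on $X'$.

\smallskip
\textbf{Step 4: combination.} The compact set $X\cap\{\Pi_3\le0\}$ does not meet $X'$, so $\Pi_2$ has a positive lower bound on it. Since $\Pi_2\ge0$ on $X$, there are $K_2>0$ and $c'>0$ such that
\[\Pi':=K_2\Pi_2+\Pi_3\ge2c'\quad\text{on }X.\]
The closed set $\{\Pi'\le c'\}$ does not meet $X$. By Step 1, $\Pi_1$ has a positive lower bound on it. Since $\Pi'$ is bounded and $\Pi_1\ge0$, we get $K_1\Pi_1+\Pi'\ge c'$ on $\overline\Omega\times\R$ for large $K_1$. The function $\psi=(\Lambda/c')(K_1\psi_1+K_2\psi_2+\psi_3)$ has the required property.
\end{proof}

\subsection{Exponential Decay.}
Given $0<\alpha<\alpha_*$, let $\psi$ be the function of Lemma \ref{L:psi} with $\Lambda=2+\alpha+M/2$, and let $L$ be its constant in \eqref{adm}. Define
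\[V(v)=\tfrac12\norm{v}^2+\int_\Omega\Psi(v)\,dx .\]
Then $\frac12\norm v^2\le V(v)\le\frac12(1+L)\norm v^2$, and
\begin{equation}\label{key}
\int_\Omega R_\psi(v)\,dx+\tfrac12(\db U,v^2)\ \ge\ 2\alpha V(v)+2\norm v^2 .
\end{equation}

\begin{theorem}\label{T:cont}
Assume \eqref{G} and let $0<\alpha<\alpha_*$. There is $L\ge1$, depending only on $\Omega$, $b$, $U$ and $\alpha$, such that for $0<\nu\le L^{-2}$ every solution of \eqref{w1}--\eqref{w2} satisfies
\[\norm{w(t)}^2\le(1+L)\,e^{-2\alpha t}\norm{w_0}^2,\qquad t\ge0 .\]
\end{theorem}
\begin{proof}
By \eqref{adm}, for $v\in H^1\cap L^\infty$,
\begin{equation}\label{visc}
(\nabla v,\nabla[\psi(v)])=\int_\Omega\big(\psi_w|\nabla v|^2+\nabla_x\psi\cdot\nabla v\big)\,dx\ge-L\norm v\norm{\nabla v}.
\end{equation}
Choose $\phi=w+\psi(w)$ in \eqref{weak}. The chain rule, justified by mollification in time, together with Lemma \ref{L:ent}, \eqref{key} and \eqref{visc}, gives
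\[\frac d{dt}V(w)+2\alpha V(w)\le-\nu\norm{\nabla w}^2+\nu L\norm w\norm{\nabla w}-2\norm w^2\le\Big(\frac{\nu L^2}4-2\Big)\norm w^2\le0 .\]
Integration in time finishes the proof.
\end{proof}

In particular, if $U$ has no zero, then one fixed pair of gains achieves every prescribed rate once $\nu$ is small enough.

\subsection{Optimality among All Boundary Controls.}
The next theorem imposes no boundary condition. It therefore applies to Dirichlet or Neumann controls, in open or closed loop, which may depend on $\nu$ in any way.

\begin{theorem}\label{T:opt}
Let $\alpha>0$, $C_0>0$, $\nu_j\to0$ and $\varrho_j>0$. Suppose that, for each $j$ and each $w_0\in C_c^\infty(\Omega)$ with $\norm{w_0}\le\varrho_j$, equation \eqref{w1} with $\nu=\nu_j$ has a distributional solution $w\in C([0,\infty);L^2(\Omega))$ such that $w(0)=w_0$ and
\begin{equation}\label{unif}
\norm{w(t)}\le C_0e^{-\alpha t}\norm{w_0},\qquad t\ge0 .
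\end{equation}
Then $\alpha\le\frac12\db U(x_0)$ for every $x_0\in\Omega$ with $U(x_0)=0$.
\end{theorem}
\begin{proof}
Fix $T>0$ and $\mu>\db U(x_0)$. The point $x_0$ is an equilibrium of the vector field $Ub$. Take $z_0\in C_c^\infty(\Omega)$ with $\norm{z_0}=1$, supported sufficiently close to $x_0$. Then the solution of
\[z_t+U\db z=0,\qquad z(0)=z_0,\]
is $C^2$ on $[0,T]$ and is supported in a compact subset of $\Omega$ on which $\db U\le\mu$. From $\frac d{dt}\norm z^2=(\db U,z^2)$ we get $\norm{z(T)}\le e^{\mu T/2}$.

Let $w$ be the solution with $\nu=\nu_j$ and $w_0=\sigma_jz_0$, where $\sigma_j=\min\{\nu_j,\varrho_j\}$. Testing \eqref{w1} with $z$ and using \eqref{unif}, we find
\[(w(T),z(T))-\sigma_j=\int_0^T\Big(\nu_j(w,\Delta z)+\tfrac12(w^2,\db z)\Big)dt=O(\nu_j\sigma_j+\sigma_j^2).\]
Divide by $\sigma_j$, apply \eqref{unif} at time $T$, and let $j\to\infty$. This gives $1\le C_0e^{(\mu/2-\alpha)T}$. Since $T$ is arbitrary, $\alpha\le\mu/2$. Finally, let $\mu$ decrease to $\db U(x_0)$.
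\end{proof}

Theorems \ref{T:cont} and \ref{T:opt}, with the continuity of $\db U$, give the following characterization.

\begin{corollary}\label{C:iff}
Suppose that every zero of $U$ on $\partial\Omega$ is a limit of zeros in $\Omega$; this holds, for example, if $U\neq0$ on $\partial\Omega$. Then boundary controls can achieve \eqref{unif} for all small $\nu$, with $C_0$ and $\alpha>0$ independent of $\nu$, if and only if $\db U>0$ at every zero of $U$. In that case the supremum of the achievable rates is $\alpha_*$, and any law \eqref{law} satisfying \eqref{G} achieves every smaller rate for all bounded data.
\end{corollary}

\section{Finite Element Analysis.}
We now prove the discrete counterpart of Theorem \ref{T:cont}. Let $V_h$ be the space of continuous piecewise polynomials of a fixed positive degree on a member of a quasi-uniform family of simplicial meshes of $\Omega$, with mesh size $h\le1$. No angle condition is imposed. Constants may depend on the degree and on the quasi-uniformity. The $L^2$-projection $P$ onto $V_h$ satisfies
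\begin{equation}\label{P}
\norm{Pv}_\infty\le C\norm v_\infty,\qquad \norm{v-Pv}+h\norm{\nabla(v-Pv)}\le Ch^j|v|_j,\quad j=1,2 .
\end{equation}
The first bound is due to Douglas, Dupont and Wahlbin \cite{DDW}. The second follows from the usual approximation and inverse estimates.

\subsection{Fully Discrete Scheme and Existence.}
Fix $\theta\in(\frac12,1]$, and write $W^{n+\theta}=\theta W^{n+1}+(1-\theta)W^n$. For $k>0$ and $W^0\in V_h$, the scheme seeks $W^{n+1}\in V_h$ such that
\begin{equation}\label{scheme}
(W^{n+1}-W^n,\phi)+k\,\A(W^{n+\theta};\phi)=0\qquad\forall\,\phi\in V_h .
\end{equation}
For constant $U$ and linear elements, this is the scheme of \cite{SK}. As there, solvability follows from Brouwer's theorem. A shifted test function avoids a step restriction when $U$ is not constant.

\begin{lemma}
For every $k>0$ and $W^n\in V_h$, the scheme \eqref{scheme} has a solution.
\end{lemma}
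\begin{proof}
Define the continuous map $F:V_h\to V_h$ by
\[(F(Z),\phi)=(\theta k)^{-1}(Z-W^n,\phi)+\A(Z;\phi).\]
Note that $\ell\in V_h$. Integrating by parts and applying Young's inequality to the boundary terms, which are at most cubic, we get
\[-\A(Z;M\ell)\ge\tfrac M2\norm Z^2-\gamma B(Z)-C(1+\norm Z_1).\]
Adding \eqref{energy} gives $(F(Z),Z-M\ell)\ge(\theta k)^{-1}\norm Z^2-C'(1+\norm Z)$, where $C'$ depends on $h$, $k$ and $W^n$. This is positive on a large sphere centred at $M\ell$. By Brouwer's theorem $F$ has a zero $Z$, and we take $W^{n+\theta}=Z$.
\end{proof}

The estimates below hold for every solution sequence, so uniqueness is not needed.

\subsection{A Filtered Entropy Inequality.}
Let $h\le\delta\le1$. For $v\in L^2(\Omega)$, define $Jv\in H^1(\Omega)$ by
\begin{equation}\label{J}
(Jv,\phi)+\delta^2(\nabla Jv,\nabla\phi)=(v,\phi)\qquad\forall\,\phi\in H^1(\Omega),
\end{equation}
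and put $Q=PJ$. The operator $J$ is a self-adjoint contraction of $L^2$, preserves positivity, and satisfies $J1=1$. Moreover, $(\nabla Jv,\nabla\phi)=(\nabla v,\nabla J\phi)$ for $v,\phi\in H^1$. Since $\Omega$ is convex, $H^2$-regularity of the Neumann problem \cite[Theorem 3.2.1.3]{Gr} gives $|Jv|_2\le C\norm{\Delta Jv}$.

\begin{lemma}\label{L:filter}
Whenever the right-hand sides are finite, and for every $Z\in V_h$,
\begin{gather}
\norm{Qv}_\infty\le C\norm v_\infty,\qquad \norm{Qv}+\delta\norm{\nabla Qv}\le C\norm v,\label{Qa}\\
\norm{\nabla Jv}\le\norm{\nabla v},\qquad \norm{v-Jv}+\norm{v-Qv}\le C\delta\norm{\nabla v},\qquad \norm{\nabla(Q-J)v}\le C\frac h\delta\norm{\nabla v},\label{Qb}\\
\norm{Z\,Qv-Q(Zv)}\le C\delta\norm v_\infty\norm{\nabla Z}.\label{Qc}
\end{gather}
\end{lemma}
\begin{proof}
Expansion in Neumann eigenfunctions gives
\[\delta\norm{\nabla Jv}\le\norm v,\qquad \norm{\nabla Jv}\le\norm{\nabla v},\qquad \delta^2\norm{\Delta Jv}=\norm{v-Jv}\le\delta\norm{\nabla v}.\]
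These bounds, $\norm{Jv}_\infty\le\norm v_\infty$ and \eqref{P} imply \eqref{Qa} and \eqref{Qb}. For \eqref{Qc}, set $\tilde v=Jv$ and write
\begin{equation}\label{split}
Z\,Qv-Q(Zv)=P\big[Z\,Jv-J(Zv)\big]+(I-P)(Z\,P\tilde v)-P\big[Z(\tilde v-P\tilde v)\big].
\end{equation}

The Cauchy--Schwarz inequality for the positive operator $J$ gives, for $s\in\R$,
\[|s\,Jv-J(Zv)|^2\le\norm v_\infty^2\big(J(Z^2)-2s\,JZ+s^2\big).\]
Outside one null set this holds for all rational $s$, and hence for all $s$. Take $s=Z(x)$ and integrate. Since $J$ preserves integrals, \eqref{J} yields
\[\norm{Z\,Jv-J(Zv)}^2\le2\norm v_\infty^2(Z,Z-JZ)\le2\delta^2\norm v_\infty^2\norm{\nabla Z}^2 .\]
This bounds the first term of \eqref{split}.

Let $I_h$ be the Lagrange interpolant and let $\phi\in V_h$. On an element $K$, subtracting a constant from $Z$ does not change $(I-I_h)(Z\phi)$. This function is therefore bounded on $K$ by $Ch\norm{\nabla Z}_{L^\infty(K)}\norm\phi_{L^\infty(K)}$. Inverse estimates and summation give the usual superapproximation bounds
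\[\norm{(I-I_h)(Z\phi)}\le Ch\norm{\nabla Z}\norm\phi_\infty,\qquad \norm{(I-I_h)(Z\phi)}_{L^1}\le Ch\norm{\nabla Z}\norm\phi .\]
The first of these, with $\phi=P\tilde v$, bounds the second term of \eqref{split}. For the third term, we use
\[|(Z(\tilde v-P\tilde v),\phi)|=|(\tilde v-P\tilde v,(I-I_h)(Z\phi))|\le Ch\norm v_\infty\norm{\nabla Z}\norm\phi\qquad\forall\,\phi\in V_h.\]
Since $h\le\delta$, \eqref{Qc} follows.
\end{proof}

No uniform $L^\infty$ bound for the discrete solution is available. In its place we use the following property of an admissible $\psi$:
\begin{equation}\label{lip}
(1+|w|)\,|\psi(x,w)-\psi(x,w')|\le C|w-w'|,\qquad w,w'\in\R .
\end{equation}
For $|w|\le2L$ this is Lipschitz continuity. For $|w|>2L$, either the left-hand side vanishes or $|w-w'|\ge|w|/2$, and then we use $|\psi|\le L^2$. From \eqref{adm} we also have
\begin{equation}\label{H1}
\norm{\psi(v)}_1+\norm{v\,\psi(v)}_1\le C\norm v_1,\qquad v\in H^1\cap L^\infty .
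\end{equation}

\begin{lemma}\label{L:N}
Let $Z\in V_h$, and let $e\in H^1(\Omega)$ satisfy $\norm e_\infty\le C_1$. Then, with $C$ depending on $C_1$,
\[|\N(Z;e)|\le C\norm Z_1\big(\norm e+\norm{Ze}\big)+C\norm e\norm e_1+\tfrac\gamma2B(Z).\]
\end{lemma}
\begin{proof}
In $\Omega$ we have $|\db(UZ+\frac12Z^2)|\le C\big(|Z|+(1+|Z|)|\nabla Z|\big)$, which gives the first term. On $\partial\Omega$, Young's inequality gives $|g(x,Z)e|\le\frac\gamma2(Z^2+Z^4)+C(e^2+e^4)$. It remains to use $e^4\le C_1^2e^2$ and the trace inequality.
\end{proof}

The next lemma is a version of \eqref{ent} and \eqref{visc} with a test function in $V_h$. Its interior error terms are only quadratic, whatever the amplitude of $Z$.

\begin{lemma}\label{L:fent}
Let $\psi$ be admissible. For all $Z\in V_h$,
\[\A\big(Z;Q\psi(JZ)\big)\ge\int_\Omega R_\psi(Z)\,dx-\nu L\norm Z\norm{\nabla Z}-\tfrac\gamma2B(Z)-C\Big(\delta+\frac{\nu h}\delta\Big)\norm Z_1^2 .\]
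\end{lemma}
\begin{proof}
For the viscous term, \eqref{visc}, \eqref{Qb} and \eqref{H1} give
\begin{align*}
\big(\nabla Z,\nabla Q\psi(JZ)\big)&=\big(\nabla JZ,\nabla[\psi(JZ)]\big)+\big(\nabla Z,\nabla(Q-J)\psi(JZ)\big)\\
&\ge-L\norm Z\norm{\nabla Z}-C\frac h\delta\norm Z_1^2 .
\end{align*}
For the other terms, put $\rho_0=\psi(JZ)-\psi(Z)$ and
\[e=Q\psi(JZ)-\psi(Z)=Q\rho_0+(Q-I)\psi(Z).\]
By \eqref{lip} and \eqref{Qb}, $\norm{\rho_0}+\norm{Z\rho_0}\le C\delta\norm{\nabla Z}$. Lemma \ref{L:filter} and \eqref{H1} then give
\[\norm e_\infty\le C,\qquad \norm e\le C\delta\norm Z_1,\qquad \norm e_1\le C\norm Z_1 .\]
Furthermore,
\[Ze=Q(Z\rho_0)+(Q-I)\big(Z\psi(Z)\big)+\big[Z\,Q\psi(JZ)-Q\big(Z\psi(JZ)\big)\big].\]
Each of the three terms has norm at most $C\delta\norm Z_1$: the first by \eqref{Qa}, the second by \eqref{Qb} and \eqref{H1}, and the third by \eqref{Qc}. Lemma \ref{L:N} now yields
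\[|\N(Z;e)|\le C\delta\norm Z_1^2+\tfrac\gamma2B(Z).\]
Since $\N(Z;Q\psi(JZ))=\N(Z;\psi(Z))+\N(Z;e)$, the assertion follows from \eqref{ent}.
\end{proof}

\subsection{Exponential Stability of the Theta Scheme.}
Set $\Theta(v)=\int_\Omega\Psi(Jv)\,dx$. This functional is convex and satisfies $0\le\Theta(v)\le\frac12L\norm v^2$. For one step of \eqref{scheme}, write
\[Z=W^{n+\theta},\qquad E=W^{n+1}-W^n .\]
Taking $\phi=Z$ in \eqref{scheme} and using \eqref{energy}, we obtain
\begin{equation}\label{den}
\tfrac12\norm{W^{n+1}}^2-\tfrac12\norm{W^n}^2+\big(\theta-\tfrac12\big)\norm E^2+k\Big(\nu\norm{\nabla Z}^2+\gamma B(Z)+\tfrac12(\db U,Z^2)\Big)\le0 .
\end{equation}
The corresponding inequality for $\Theta$ has a remainder, which we estimate by using the scheme a second time.

\begin{lemma}\label{L:time}
Let $\psi$ be admissible. Every solution of \eqref{scheme} satisfies
\begin{equation}\label{dth}
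\Theta(W^{n+1})-\Theta(W^n)+k\,\A\big(Z;Q\psi(JZ)\big)\le(1-\theta)\,\mathcal R,
\end{equation}
where $\mathcal R\le L\norm E^2$ and
\begin{equation}\label{rem}
\mathcal R\le Ck\Big[\Big(1+\frac\nu\delta\Big)\norm Z_1\norm E+\delta\norm Z_1^2+\frac1\delta\norm E^2\Big]+\frac{k\gamma}2B(Z).
\end{equation}
\end{lemma}
\begin{proof}
Put $\rho=\psi(JW^{n+1})-\psi(JZ)$. Since $W^{n+1}-Z=(1-\theta)E$ and $Z-W^n=\theta E$, convexity gives
\begin{align*}
\Theta(W^{n+1})-\Theta(W^n)&\le(1-\theta)\big(\psi(JW^{n+1}),JE\big)+\theta\big(\psi(JZ),JE\big)\\
&=\big(E,Q\psi(JZ)\big)+(1-\theta)(E,Q\rho).
\end{align*}
In the last step we used $E\in V_h$ and the self-adjointness of $J$. By \eqref{scheme}, this is \eqref{dth} with
\[\mathcal R=(E,Q\rho)=-k\,\A(Z;Q\rho).\]
The first bound follows from $\norm{Q\rho}\le\norm\rho\le L\norm E$.

For the second bound, \eqref{lip} gives
\[|Z\rho|\le|JZ||\rho|+2L^2|Z-JZ|\le C\big(|JE|+|Z-JZ|\big).\]
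Hence, by Lemma \ref{L:filter},
\[\norm{Q\rho}_\infty\le C,\qquad \norm{Q\rho}_1\le C\delta^{-1}\norm E,\qquad \norm{Z\,Q\rho}\le C\big(\norm E+\delta\norm{\nabla Z}\big).\]
The viscous part of $\A(Z;Q\rho)$ is thus at most $C\nu\delta^{-1}\norm Z_1\norm E$ in absolute value. Lemma \ref{L:N} with $e=Q\rho$ bounds the rest, and \eqref{rem} follows.
\end{proof}

\begin{theorem}\label{T:disc}
Assume \eqref{G}. Let $0<\alpha<\alpha_*$ and $\theta\in(\frac12,1]$, and let $L$ be as in Theorem \ref{T:cont}. There is $c>0$, independent of $\nu$, $h$, $k$ and $W^0$, such that if
\[0<\nu\le L^{-2}\qquad\text{and}\qquad h+(1-\theta)k\le c\,\nu,\]
then every solution of \eqref{scheme}, for every $W^0\in V_h$, satisfies
\[\norm{W^n}^2\le(1+L)\,(1+2\alpha k)^{-n}\norm{W^0}^2,\qquad n\ge0 .\]
In particular, the backward Euler scheme needs no restriction on $k$.
\end{theorem}
\begin{proof}
Take $\psi$ as in \eqref{key}. Let $\kappa\in(0,1)$, to be fixed at the end, and put $\delta=\kappa\nu$. The constants $C$ below do not depend on $\kappa$. We choose $c=c(\kappa,\theta)$ so that $h\le\kappa^2\nu$ and, if $\theta<1$, also $k\le\kappa^4\nu$. Then $h\le\delta\le1$ and
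\[\delta+\nu h/\delta\le2\kappa\nu .\]
If $\theta<1$, then $k/\delta\le\kappa^3$ and
\[k\kappa^{-1}\norm Z_1\norm E\le\kappa\nu k\norm Z_1^2+\frac{k}{\kappa^3\nu}\norm E^2\le\kappa\big(\nu k\norm Z_1^2+\norm E^2\big).\]
Thus \eqref{rem} gives, for every $\theta\in(\frac12,1]$,
\[(1-\theta)\mathcal R\le C\kappa\big(\nu k\norm Z_1^2+\norm E^2\big)+\tfrac12k\gamma B(Z).\]

Define the discrete Lyapunov functional $V_\delta(v)=\frac12\norm v^2+\Theta(v)$. Add \eqref{den} and \eqref{dth}, and apply Lemma \ref{L:fent} and \eqref{key}. The boundary terms cancel, and we arrive at
\begin{align}
V_\delta(W^{n+1})&-V_\delta(W^n)+\big(\theta-\tfrac12-C\kappa\big)\norm E^2+2\alpha k\,V(Z)\nonumber\\
&+k\big(\nu\norm{\nabla Z}^2-\nu L\norm Z\norm{\nabla Z}+2\norm Z^2\big)\le C\kappa\nu k\norm Z_1^2 .\label{almost}
\end{align}

Next we replace $V(Z)$ by $V_\delta(W^{n+1})$. Convexity and $|\psi|\le L|w|$ give
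\[V_\delta(Z)-V(Z)\le L\norm Z\norm{JZ-Z}\le C\kappa\nu\norm Z_1^2\]
and
\[2\alpha\big(V_\delta(W^{n+1})-V_\delta(Z)\big)\le2\alpha(1+L)(1-\theta)\norm{W^{n+1}}\norm E\le\tfrac12\norm Z^2+C(1-\theta)\norm E^2 .\]
Also $(1-\theta)k\le\kappa$. Since $\nu L^2\le1$, we have $\nu L\norm Z\norm{\nabla Z}\le\frac\nu2\norm{\nabla Z}^2+\frac12\norm Z^2$. Substituting these bounds into \eqref{almost} yields
\[(1+2\alpha k)V_\delta(W^{n+1})-V_\delta(W^n)+\big(\theta-\tfrac12-C\kappa\big)\norm E^2+k\Big(\frac\nu2\norm{\nabla Z}^2+\norm Z^2\Big)\le C\kappa\nu k\norm Z_1^2 .\]
Fix $\kappa$ so that $C\kappa\le\theta-\frac12$, which is at most $\frac12$. Then
\[(1+2\alpha k)V_\delta(W^{n+1})\le V_\delta(W^n).\]
Iteration and the bounds $\frac12\norm v^2\le V_\delta(v)\le\frac12(1+L)\norm v^2$ finish the proof.
\end{proof}

\begin{remark}
The target may depend slightly on $\nu$. Replacing $U$ by $\tilde U$, with $\psi$ unchanged, alters the left-hand side of \eqref{key} by at most $C\|\tilde U-U\|_{C^1}\norm v^2$. Both stability proofs tolerate a loss of $\frac12\norm v^2$. Hence Theorems \ref{T:cont} and \ref{T:disc} hold uniformly for $\tilde U$ in a $C^1$-neighbourhood of $U$, provided \eqref{G} holds for $\tilde U$.
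\end{remark}

\subsection{Constant Steady States.}
When $U\equiv w_d$ is constant, as in \cite{SK}, the energy itself is nonincreasing. A large multiple of it absorbs all error terms, so no relation between $\nu$, $h$ and $k$ is needed.

\begin{theorem}\label{T:const}
Assume \eqref{G}, and let $U\equiv w_d\ne0$ and $\theta\in(\frac12,1]$. There is $c>0$ such that, for all $\nu,h,k\in(0,1]$, every solution of \eqref{scheme} satisfies
\[\norm{W^n}^2\le2\Big(1+\frac{c\,\nu\,k}{\nu+h}\Big)^{-n}\norm{W^0}^2,\qquad n\ge0 .\]
\end{theorem}
\begin{proof}
Here $\alpha_*=\infty$, so Lemma \ref{L:psi} provides an admissible $\psi$ with $R_\psi\ge2w^2$. Take $\delta=h$. Lemma \ref{L:fent} and the first bound in Lemma \ref{L:time} give
\[\Theta(W^{n+1})-\Theta(W^n)+2k\norm Z^2\le L\norm E^2+\tfrac12k\gamma B(Z)+Ck(\nu+h)\norm Z_1^2 .\]
By the Friedrichs inequality and $\nu\le1$, we have $\nu\norm Z_1^2\le C\big(\nu\norm{\nabla Z}^2+\gamma B(Z)\big)$. Add $K$ times \eqref{den}, where $K=C_2(1+h/\nu)$ and $C_2\ge L$ is a sufficiently large constant. For $H(v)=\frac K2\norm v^2+\Theta(v)$ we obtain
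\[H(W^{n+1})+2k\norm Z^2+2\norm E^2\le H(W^n).\]
Since $k\le1$, we have $k\norm{W^{n+1}}^2\le2k\norm Z^2+2\norm E^2$. Moreover, $\frac K2\norm v^2\le H(v)\le K\norm v^2$. Therefore $(1+k/K)H(W^{n+1})\le H(W^n)$, and the assertion follows with $c=1/C_2$.
\end{proof}

\section{Necessity of the Mesh Condition.}
This section shows that Theorem \ref{T:const} does not extend to nonconstant targets, and that the order of the restriction on $h$ in Theorem \ref{T:disc} cannot be improved. Spurious solutions of discretized Burgers' equations are a classical subject. See \cite{KSS} for the role of the cell Reynolds number, \cite{AD} for schemes that do not conserve energy, and \cite{ABG} for the effect of finite precision. The states below occur in exact arithmetic, on arbitrarily fine meshes, and with the stabilizing feedback in force.

\begin{example}\label{ex}
Let $\Omega=(0,1)$, $b=1$ and $U(x)=3-2x$. For arbitrary $c_0,c_1>0$, take
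\[g(i,w)=\big(c_i+U(i)\big)w+\frac2{9c_i}w^3,\qquad i=0,1 .\]
Let $V_h$ consist of linear elements on the uniform mesh $x_j=jh$, $h=1/N$.
\end{example}

Here \eqref{G} holds and $\alpha_*=\infty$. By Theorem \ref{T:cont}, the continuous closed loop decays at any prescribed rate when $\nu$ is small.

\begin{theorem}\label{T:spur}
In Example \ref{ex}, fix $\epsilon\in(0,\frac1{12}]$ and let $\nu=\epsilon h$. For all sufficiently large $N$ there is $W\in V_h$ with $\norm W\ge2$ and $\A(W;\phi)=0$ for all $\phi\in V_h$. Thus $W^n\equiv W$ solves \eqref{scheme} for every $\theta$ and $k$.
\end{theorem}
\begin{proof}
In this proof, constants may depend on $\epsilon$.

\textbf{Step 1: the stationary equations.} Write $W_j=W(x_j)$ and $Y_j=U(x_j)+W_j$. Let $\Phi_j$ be the mean of $UW+\frac12W^2-\nu W_x$ over $(x_j,x_{j+1})$. Integrating the convective term by parts and testing with the hat functions, we see that $W$ is stationary if and only if
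\begin{equation}\label{stat}
-G_0(W_0)=\Phi_0=\dots=\Phi_{N-1}=G_1(W_N),
\end{equation}
where
\[G_0(w)=w\Big(c_0-\frac w2+\frac{2w^2}{9c_0}\Big),\qquad G_1(w)=2w+w\Big(c_1+\frac w2+\frac{2w^2}{9c_1}\Big).\]
Both expressions in parentheses are at least $(\frac{2\sqrt2}3-\frac12)|w|\ge\frac25|w|$, and $G_0'>0$.

We seek the common value in \eqref{stat} in the form $\frac12(s^2-1)$, with $s\in[\frac18,\frac12]$. The first equation determines $W_0\in(0,\frac65)$ as a continuous function of $s$. The equation for $\Phi_j$ reads
\begin{equation}\label{conic}
Y_j^2+Y_jY_{j+1}+Y_{j+1}^2-6\epsilon(Y_{j+1}-Y_j)=3r_j^2,\qquad r_j^2=s^2-1+4\nu+\frac1h\int_{x_j}^{x_{j+1}}U^2dx .
\end{equation}
We take $r_j>0$. Then $r_j\in[\frac18,4]$ and $|r_{j+1}-r_j|\le Ch$. The roots of \eqref{conic} are $Y_{j+1}=S_\pm(Y_j;r_j)$, where
\[S_\pm(Y;r)=\tfrac12\Big(6\epsilon-Y\pm\sqrt{12\sigma^2-3(Y+6\epsilon)^2}\Big),\qquad \sigma=\sqrt{r^2+12\epsilon^2}.\]
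We shall use the root $S_-$ in all cells but the last, and $S_+$ in the last cell.

\smallskip
\textbf{Step 2: the recurrence with $r$ frozen.} At $Y=-r$ the square root equals $3r+6\epsilon$, and
\[S_-(-r;r)=-r,\qquad \partial_YS_-(-r;r)=\frac{2\epsilon-r}{2\epsilon+r},\qquad S_+(-r;r)=2r+6\epsilon .\]
Hence there are $\eta>0$ and $\omega\in(0,1)$ such that $S_\pm$ are smooth and
\begin{equation}\label{contr}
|S_-(Y;r)+r|\le\omega|Y+r|\qquad\text{for }|Y+r|\le\eta,\quad r\in[\tfrac18,4].
\end{equation}

Now let $r=r(s)=\sqrt{8+s^2}$, which is the limit of $r_j$ as $h\to0$ with $j$ fixed. The map $S_-(\cdot\,;r)$ is defined on the interval $I_s=\{Y:|Y+6\epsilon|\le2\sigma\}$. Writing $Y+6\epsilon=2\sigma\cos\varphi$ with $\varphi\in[0,\pi]$, we find
\[S_-(Y;r)+6\epsilon=12\epsilon-2\sigma\cos\big(\varphi-\tfrac\pi3\big)\in[12\epsilon-2\sigma,\ 12\epsilon+\sigma].\]
Since $0<12\epsilon\le1<\sigma$, the map sends $I_s$ into its interior. The point $Y_0=3+W_0$ also lies in the interior, because $0<Y_0+6\epsilon<5<2\sqrt8$.

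The map has no orbit of least period two. Indeed, if both $(Y,Y')$ and $(Y',Y)$ satisfy \eqref{conic} with the same $r$, subtraction gives $Y=Y'$. By \eqref{conic}, a fixed point equals $r$ or $-r$. Since $S_-(r;r)=6\epsilon-2r\neq r$, the only fixed point is $-r$. Coppel's theorem \cite{Co} states that, for a continuous self-map of a compact interval with no point of least period two, every orbit converges to a fixed point. Thus the orbit of $Y_0$ converges to $-r(s)$.

The condition that the $j$th iterate is at distance less than $\eta/2$ from $-r(s)$ is open in $s$. By \eqref{contr}, it persists for larger $j$. By compactness, it holds with a single index $j_0$ for all $s\in[\frac18,\frac12]$.

\smallskip
\textbf{Step 3: matching at the right endpoint.} Define $Y_{j+1}=S_-(Y_j;r_j)$ for $0\le j\le N-2$, and $Y_N=S_+(Y_{N-1};r_{N-1})$. For $j\le j_0$ we have $r_j\to r(s)$ uniformly in $s$. By Step 2, for small $h$ the values $Y_0,\dots,Y_{j_0}$ are well defined, and $|Y_{j_0}+r_{j_0}|\le\eta$. By \eqref{contr} and induction, for small $h$,
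\[|Y_{j+1}+r_{j+1}|\le\omega|Y_j+r_j|+Ch\le\eta,\qquad j_0\le j\le N-2 .\]
Thus all the $Y_j$ are well defined and continuous in $s$, and
\begin{equation}\label{track}
|Y_j+r_j|\le\eta\,\omega^{\,j-j_0}+Ch,\qquad j_0\le j\le N-1 .
\end{equation}
Since $r_{N-1}\to s$, it follows that $W_N=Y_N-1\to2s+6\epsilon-1$ uniformly in $s$.

The only equation of \eqref{stat} left to solve is $G_1(W_N)+\frac12(1-s^2)=0$. Its left-hand side is continuous in $s$ and converges uniformly to
\[G_*(s)=G_1(2s+6\epsilon-1)+\tfrac12(1-s^2).\]
At $s=\frac18$ the argument of $G_1$ is at most $-\frac14$. As $G_1(w)\le2w$ for $w\le0$, we get $G_*(\frac18)\le-\frac12+\frac{63}{128}<0$. At $s=\frac12$ the argument is positive, so $G_*(\frac12)>0$. For large $N$, the intermediate value theorem therefore gives a solution of \eqref{stat}.

Finally, \eqref{track} and $r_j\ge\frac18$ show that $Y_j<0$ except at a bounded number of nodes. Hence $|W|\ge U$ outside a set of measure $O(h)$. Since $\norm U^2=\frac{13}3>4$, we have $\norm W\ge2$ for large $N$.
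\end{proof}

\begin{remark}
The discrete stability proofs use the dissipation $(\theta-\frac12)\norm E^2$ and do not cover the Crank--Nicolson scheme. We have not determined whether the restriction on $k$ in Theorem \ref{T:disc} is necessary for $\theta<1$. Nor have we determined whether the endpoint $\alpha=\alpha_*$ is attained, or what the optimal rate is when $U$ has boundary zeros that are not limits of interior zeros.
\end{remark}

\end{document}
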